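\documentclass[prx,twocolumn,floatfix,notitlepage,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\usepackage{amsmath,amssymb,amsthm,bm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\KC}{\mathcal{K}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\UU}{\mathrm{U}}

\begin{document}

\title{An Exact (No-)Free-Lunch Theorem for Learning Linear Optics\\ with Finitely Many Copies and Photons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The No-Free-Lunch theorems of Volkoff, Holmes and Sornborger give the risk of learning a linear optical unitary when every training pair is reproduced perfectly, whatever this costs in copies and energy. We remove that assumption. For a Haar random $m$-mode target that is used $k$ times, on inputs confined to $d$ modes and containing $E$ photons in total on average, we find the least risk exactly. The result holds for all $m,d,k,E$ and covers adaptive, entangled and non-Gaussian learners. The risk is determined by the top $\min(k,d)$ eigenvalues of an explicit tridiagonal matrix, and the perfect training value is its limit for unbounded resources. It follows that entanglement cannot lower the risk floor set by the number of copies, although it greatly reduces the photon number needed to approach that floor. We derive matching bounds that are uniform in all four parameters, the exact Heisenberg constant for every number of modes, and the exact risk of learning from Two-Mode-Squeezed states.
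\end{abstract}
\maketitle

\section{Introduction}

Multimode interferometers are basic components of photonic processors, and their transfer matrices have to be learnt from the light sent through them. No-Free-Lunch (NFL) theorems describe how well this can be done on average over all targets. They were formulated for finite dimensional unitaries in Refs.~\cite{poland,sharma}, and for continuous variable (CV) systems by Volkoff, Holmes and Sornborger~\cite{vhs}. In the CV theorems the risk falls linearly with the number $|S|$ of coherent training states, and $\mathfrak r$ times faster for entangled training states of rank $\mathfrak r$.

These theorems count distinct training states and assume that each is learnt without error. An experiment, however, pays for every use of the device and for every photon. Ref.~\cite{vhs} points out this distinction and asks for an extension to imperfect learning. A later study of coherent training at finite energy leaves nonclassical training light as an open problem~\cite{vs}.

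Here we determine the least risk as a function of the number of uses, the mean photon number and the number of modes spanned by the training data. The answer, Theorem~\ref{th:main}, is an equality at all values of these parameters. Its lower bound applies to learners with arbitrary quantum memory and feedback, and it is attained by an explicit parallel learner.

The formula also shows what entanglement buys. With $k\le m$ uses of an $m$-mode target, every learner has risk above $\frac12-\frac{k}{2m}$, and bright coherent states already approach this value. For $k\le m/2$, coming within $\eta k/(2m)$ of it takes $\Omega(km/\eta)$ photons with a coherent training set, but only $\Theta(k^2/\sqrt\eta)$ photons with entangled data. The free lunch is therefore a saving in photons.

Section~\ref{sec:back} reviews earlier work. The exact theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:cost} extracts photon costs from it. Section~\ref{sec:gauss} treats coherent and Two-Mode-Squeezed training data. We close with a discussion in Section~\ref{sec:disc}.

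\section{Background}\label{sec:back}

\subsection{NFL theorems under perfect training}

Let $\FC_m=\bigoplus_{\ell\ge0}\mathrm{Sym}^\ell(\mathbb C^m)$ be the Fock space of $m$ modes, with photon number operator $N$. A matrix $U\in\UU(m)$ defines the linear optical unitary $\Gamma(U)=\bigoplus_\ell\mathrm{Sym}^\ell(U)$, which maps the coherent state $\ket\alpha$ to $\ket{U\alpha}$. If a target $U$ and a hypothesis $V$ act on phase space by orthogonal matrices $O$ and $T$, the risk of Ref.~\cite{vhs} is
\begin{equation}\label{eq:risk}
R_U(V)=\frac12-\frac{\Tr TO^{T}}{4m}=\frac12-\frac{\Re\Tr V^\dagger U}{2m}.
\end{equation}
Theorems 1 and 2 of that paper give the expected risk $\frac12-\frac{\mathfrak r|S|}{4m}$ for $O$ Haar distributed on $\mathrm{Orth}(2m)$. Here $\mathfrak r|S|$ is the real dimension of the subspace on which training fixes $O$.

Only the subgroup $\mathrm{Orth}(2m)\cap\mathrm{Sp}(2m,\mathbb R)\cong\UU(m)$ is implemented by unitaries on $\FC_m$. To count physical uses we must draw the target from this subgroup, as is done in Ref.~\cite{vs}. Training amplitudes that span $d$ complex dimensions then fix $O$ on $2d$ real dimensions, and the argument of Ref.~\cite{vhs} gives
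\begin{equation}\label{eq:perfect}
R_{\rm perfect}=\frac12-\frac{d}{2m},
\end{equation}
where $d=\min(\mathfrak r|S|,m)$ for generic data. This is the statement that we extend.

\subsection{Learning with finite resources}

\paragraph*{Bosonic targets.} Ref.~\cite{vs} proves generalization bounds for coherent training sets of finite energy. Fanizza et al.~\cite{fanizza} learn arbitrary Gaussian unitaries efficiently, with $2m+2$ uses in the limit of infinite energy, and ask for matching upper and lower bounds. For a single mode, the optimal phase measurement at given mean photon number is known, and its error constant involves the first zero of the Airy function~\cite{bandilla,berry}. Hayashi~\cite{hayashi} gives a Fourier framework for group estimation under an energy constraint and evaluates it for groups including $\UU(1)$ and $\mathrm{SU}(2)$.

\paragraph*{Finite dimensional targets.} The effect of finitely many measurements on entanglement-assisted NFL bounds is studied in Ref.~\cite{wang}. The form of optimal covariant probes and measurements is due to Chiribella, D'Ariano and Sacchi~\cite{cds}. For a fixed number of queries, adaptivity is known not to help~\cite{vandam,cdp}. Unitary estimation has Heisenberg scaling~\cite{kahn,yrc,haah}, with the constant for $\mathrm{SU}(3)$ found in Ref.~\cite{yym}. Yoshida, Miyazaki and Murao~\cite{ymm} show that isometry estimation is instead shot noise limited, and find its leading constant. Our Lemma~\ref{lem:meas} is a phase sensitive version of the reductions in Refs.~\cite{cds,ymm}.

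The fermionic reading of the resulting optimization also has precedents. He, Li and Yang~\cite{hly} build probes from antisymmetric states. Ref.~\cite{qft} interprets the loss in Eq.~\eqref{eq:risk} as the energy of fermions hopping on a finite path, and uses Slater determinants as probe weights, including for a subset of the columns.

In those works one query acts on one particle. An interferometer accepts any number of photons per use, so uses and photons are separate resources, and the photon number is bounded only in the mean. Our contribution is to identify exactly how these two resources constrain an adaptive learner, and to solve the resulting problem for all parameter values.

\section{An exact No-Free-Lunch theorem}\label{sec:main}

\subsection{Learners and their least risk}

Let $\FC_d\subset\FC_m$ be the subspace in which the last $m-d$ modes are empty. A learner with $k$ uses consists of separable memory spaces $\KC_t$, a unit vector $\phi_1\in\FC_d\otimes\KC_1$, isometries $W_t:\FC_m\otimes\KC_t\to\FC_d\otimes\KC_{t+1}$, and a final POVM $M$ with outcome $V\in\UU(m)$. Its state evolves by
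\begin{equation}
\Psi_t(U)=(\Gamma(U)\otimes\mathbb I)\phi_t(U),\quad \phi_{t+1}(U)=W_t\Psi_t(U),
\end{equation}
and $M$ is measured on $\Psi(U):=\Psi_k(U)$. Mixed states, channels and intermediate measurements are included by purification. We call it a \emph{$(d,k,E)$-learner} if
\begin{equation}\label{eq:energy}
\sum_{t=1}^k\int dU\,\bra{\phi_t(U)}N\ket{\phi_t(U)}\le E,
\end{equation}
where $dU$ is normalized Haar measure. Photons that stay in the memory are free.

The case $d=m$ places no restriction on the inputs. By Haar invariance, any fixed $d$-dimensional space of input modes is equivalent to the first $d$ modes. In particular, an algorithm that consumes $k$ copies in total from a coherent-Fock training set of Ref.~\cite{vhs} is a learner with $d=\min(\mathfrak r|S|,m)$.

Throughout, $n:=\min(k,d)$. On the space with orthonormal basis $\ket0,\ket1,\dots$ define $X\ket\ell=\ell\ket\ell$ and
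\begin{align}
H&=\frac12\sum_{\ell\ge0}\tau_\ell\big(\ket{\ell+1}\!\bra\ell+\ket\ell\!\bra{\ell+1}\big),\nonumber\\
\tau_\ell&=\sqrt{\frac{\ell+1+d-n}{\ell+1+m-n}}.\label{eq:H}
\end{align}
For $\mu>0$ the operator $H-\mu X$ is bounded above and has compact resolvent. Its eigenvalues $\epsilon_1(\mu)>\epsilon_2(\mu)>\cdots$ are simple, since every $\tau_\ell$ is positive.

\begin{theorem}\label{th:main}
Let $1\le d\le m$, $k\ge1$ and $E>0$, and let $U$ be Haar distributed on $\UU(m)$. The least expected risk of a $(d,k,E)$-learner is
\begin{equation}\label{eq:main}
R^*=\frac12-\frac{F(E)}{2m},
\end{equation}
where
\begin{equation}\label{eq:F}
F(E)=\min_{\mu>0}\bigg[\mu E+\mu\binom n2+\sum_{j=1}^n\epsilon_j(\mu)\bigg].
\end{equation}
It is attained by a parallel learner whose expected risk and photon number are the same for every $U$. The function $F$ is concave, $F(E)<n$, and $F(E)\to n$ as $E\to\infty$.
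\end{theorem}

The proof occupies the next two subsections.

\subsection{Reduction to Young diagrams}

We use the following standard facts~\cite{macdonald}. A partition $\lambda$ with at most $m$ rows labels an irreducible polynomial representation $\pi_\lambda$ of $\UU(m)$ on a space $\VC_\lambda$. It has degree $|\lambda|$, its character is the Schur polynomial $s_\lambda$, and it extends to all $m\times m$ matrices, preserving products and adjoints. By Pieri's rule, $\pi_\lambda\otimes\mathrm{Sym}^\ell$ contains one copy of each $\pi_\nu$ obtained by adding $\ell$ boxes to $\lambda$ in distinct columns, and nothing else. Such a $\nu$ has at most one more row than $\lambda$.

Let $P$ project $\mathbb C^m$ onto its first $d$ coordinates. Then $P_\lambda:=\pi_\lambda(P)$ is an orthogonal projector, and we put
\begin{equation}
D_\lambda:=\dim\VC_\lambda=s_\lambda(1^m),\quad d_\lambda:=\Tr P_\lambda=s_\lambda(1^d).
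\end{equation}
If $\lambda$ has more than $d$ rows then $P_\lambda=0$. Otherwise $\UU(d)$ acts irreducibly on the range of $P_\lambda$, because its character there is $s_\lambda$. We choose an orthonormal basis of $\VC_\lambda$ whose first $d_\lambda$ vectors span this range.

Let $\YY_n$ be the set of partitions with at most $n$ rows. Write $\lambda\nearrow\nu$ if $\nu$ is $\lambda$ with one box added. For $\lambda,\nu\in\YY_n$ with the new box in row $i$, the hook content formula gives
\begin{equation}\label{eq:tau}
\tau_{\lambda\nu}^2:=\frac{d_\nu D_\lambda}{d_\lambda D_\nu}=\frac{d+\lambda_i+1-i}{m+\lambda_i+1-i}.
\end{equation}
For a probability distribution $p$ on $\YY_n$, define
\begin{equation}\label{eq:Q}
Q(p):=\sum_{\lambda\nearrow\nu}\tau_{\lambda\nu}\sqrt{p_\lambda p_\nu}.
\end{equation}

The first lemma says that uses limit the number of rows, while photons fix the mean number of boxes. For parallel uses the row limit is a form of Howe duality~\cite{howe}.

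\begin{lemma}\label{lem:res}
The final state of any learner has an $L^2$ expansion $\Psi=\sum_{\lambda\in\YY_n}\Psi^\lambda$ with
\begin{equation}\label{eq:exp}
\Psi^\lambda(U)=\sqrt{D_\lambda}\sum_{a\le D_\lambda}\sum_{b\le d_\lambda}\pi_\lambda(U)_{ab}\,\psi^\lambda_{ab},
\end{equation}
where the vectors $\psi^\lambda_{ab}$ do not depend on $U$. The weights $p_\lambda:=\sum_{a,b}\|\psi^\lambda_{ab}\|^2$ sum to one, and $\sum_\lambda|\lambda|p_\lambda$ equals the left side of Eq.~\eqref{eq:energy}.
\end{lemma}

\begin{proof}
Let $\mathcal A_t\subset L^2(\UU(m))$ be the closed span of the functions $\pi_\lambda(U)_{ab}$ with $b\le d_\lambda$ and $\lambda$ having at most $t$ rows. Multiply one of them by $\bra x\mathrm{Sym}^\ell(U)\ket y$, where $y\in\mathrm{Sym}^\ell(\mathbb C^d)$. The product is a matrix element of $\pi_\lambda\otimes\mathrm{Sym}^\ell$ whose right vector is fixed by the action of $P$. By Pieri's rule it lies in $\mathcal A_{t+1}$.

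Pointwise application of $\Gamma(U)\otimes\mathbb I$ is a unitary $\bm\Gamma$ on vector valued $L^2$ functions. By the previous paragraph and continuity, it maps $\mathcal A_{t-1}\otimes\FC_d\otimes\KC_t$ into $\mathcal A_t\otimes\FC_m\otimes\KC_t$. The isometries $W_t$ do not act on the first factor, and $\phi_1$ is constant. Hence $\Psi\in\mathcal A_k\otimes\FC_m\otimes\KC_k$. Schur orthogonality now gives Eq.~\eqref{eq:exp} and $\sum p_\lambda=1$.

For the photon count, define a self-adjoint operator $K$ by $(e^{i\theta K}f)(U)=f(e^{i\theta}U)$. It equals $|\lambda|$ on matrix elements of $\pi_\lambda$, and it commutes with $N$ and with the $W_t$. Since $\Gamma(e^{i\theta}U)=\Gamma(U)e^{i\theta N}$,
\begin{equation}
e^{i\theta K}\bm\Gamma=\bm\Gamma\, e^{i\theta N}e^{i\theta K}.
\end{equation}
Thus the spectral distribution of $K$ in $\Psi_t$ is that of $K+N$ in $\phi_t$. Both summands are nonnegative there, so their means add:
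\begin{equation}
\langle K\rangle_{\Psi_t}=\langle K\rangle_{\phi_t}+\langle N\rangle_{\phi_t}.
\end{equation}
These expectations include the integral over $U$. Also $\langle K\rangle_{\phi_{t+1}}=\langle K\rangle_{\Psi_t}$ and $\langle K\rangle_{\phi_1}=0$. Summing over $t$ proves the claim.
\end{proof}

The second lemma determines what can be learnt from given weights. Write $\chi_\lambda(g):=\Tr[P_\lambda\pi_\lambda(g)]$.

\begin{lemma}\label{lem:meas}
(a) Every learner with weights $p$ satisfies $\mathbb E\,\Re\Tr V^\dagger U\le Q(p)$.

(b) For every distribution $p$ on $\YY_n$ there is a parallel learner with weights $p$ which, for each $U$, uses $\sum|\lambda|p_\lambda$ photons on average and achieves $\mathbb E[\Tr V^\dagger U\,|\,U]=Q(p)$. Its output states have overlaps
\begin{equation}\label{eq:kernel}
\braket{\Psi(U')|\Psi(U)}=\sum_\lambda\frac{p_\lambda}{d_\lambda}\,\chi_\lambda(U'^\dagger U).
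\end{equation}
\end{lemma}

\begin{proof}
(a) Put $A_{ij}=\int\overline{V_{ij}}\,M(dV)$. The block operator $A=(A_{ij})$ is a contraction, because by Naimark's theorem it is a compression of a unitary. Moreover,
\begin{equation}
\mathbb E\Tr V^\dagger U=\langle\Psi,B\Psi\rangle,\qquad B:=\sum_{i,j}U_{ij}A_{ij},
\end{equation}
and $B$ is bounded on vector valued $L^2$ functions. By Pieri's rule, $\langle\Psi^\nu,B\Psi^\lambda\rangle=0$ unless $\lambda\nearrow\nu$.

Fix such a pair in $\YY_n$, and let $C:\VC_\nu\to\mathbb C^m\otimes\VC_\lambda$ be an isometric intertwiner. Schur orthogonality gives
\begin{equation}\label{eq:CG}
\int dU\,U_{ij}\,\pi_\lambda(U)_{ab}\,\overline{\pi_\nu(U)_{a'b'}}=\frac{C_{ia,a'}\overline{C_{jb,b'}}}{D_\nu}.
\end{equation}
For $a\le D_\lambda$ and $b'\le d_\nu$, set
\begin{equation}
x_{iab'}=\sum_{a'}\overline{C_{ia,a'}}\,\psi^\nu_{a'b'},\quad
y_{jab'}=\sum_{b\le d_\lambda}\overline{C_{jb,b'}}\,\psi^\lambda_{ab}.
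\end{equation}
Then
\begin{equation}\label{eq:xy}
\langle\Psi^\nu,B\Psi^\lambda\rangle=\sqrt{\frac{D_\lambda}{D_\nu}}\sum_{a,b'}\sum_{i,j}\langle x_{iab'},A_{ij}y_{jab'}\rangle.
\end{equation}
Since $C$ is an isometry, $\sum\|x_{iab'}\|^2=p_\nu$.

To find the norm of $y$, note that $CP_\nu=(P\otimes P_\lambda)C$. The partial trace $\Tr_{\mathbb C^m}[CP_\nu C^\dagger]$ is therefore supported on the range of $P_\lambda$. It commutes with $\UU(d)$ and has trace $d_\nu$, so by Schur's lemma it equals $(d_\nu/d_\lambda)P_\lambda$. This gives $\sum\|y_{jab'}\|^2=(d_\nu/d_\lambda)p_\lambda$. By the Cauchy--Schwarz inequality and $\|A\|\le1$, the modulus of Eq.~\eqref{eq:xy} is at most $\tau_{\lambda\nu}\sqrt{p_\lambda p_\nu}$. Summing over pairs proves (a).

(b) By Pieri's rule, each $\VC_\lambda$ with $\lambda\in\YY_n$ embeds in $\mathrm{Sym}^{\lambda_1}\otimes\cdots\otimes\mathrm{Sym}^{\lambda_k}\subset\FC_m^{\otimes k}$. Denote the images of the basis vectors by $\ket{\lambda,a}$. They are orthonormal, contain $|\lambda|$ photons, and lie in $\FC_d^{\otimes k}$ when $a\le d_\lambda$. With a reference system, prepare
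\begin{equation}\label{eq:probe}
\sum_\lambda\sqrt{p_\lambda/d_\lambda}\sum_{b\le d_\lambda}\ket{\lambda,b}\ket b
\end{equation}
and apply $\Gamma(U)^{\otimes k}$. The weights, the photon number and Eq.~\eqref{eq:kernel} can be read off.

The map $\ket{\lambda,a}\ket b\mapsto\sqrt{D_\lambda}\,\overline{\pi_\lambda(V)_{ab}}$, for $b\le d_\lambda$, is an isometry into $L^2(\UU(m))$. Apply it and measure $V$. Then $g=V^\dagger U$ has the density
\begin{equation}
\Big|\sum_\lambda\sqrt{p_\lambda D_\lambda/d_\lambda}\;\chi_\lambda(g)\Big|^2,
\end{equation}
whatever $U$ is. The integral $\int dg\,(\Tr g)\chi_\lambda\overline{\chi_\nu}$ vanishes unless $\lambda\nearrow\nu$. In that case Eq.~\eqref{eq:CG} shows that it equals $\Tr[(\mathbb I\otimes P_\lambda)CP_\nu C^\dagger]/D_\nu=d_\nu/D_\nu$. Hence the mean of $\Tr g$ is $Q(p)$.
\end{proof}

\subsection{Solution of the optimization}

\begin{proof}[Proof of Theorem~\ref{th:main}]
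By the two lemmas, Eq.~\eqref{eq:main} holds with
\begin{equation}\label{eq:primal}
F(E)=\max\Big\{Q(p):\ \sum_\lambda|\lambda|p_\lambda\le E\Big\}.
\end{equation}
The maximum exists because $Q$ is a bounded quadratic form in $\sqrt p$, and the admissible vectors $\sqrt p$ form a compact subset of $\ell^2(\YY_n)$. Since $Q$ is concave in $p$, the function $F$ is concave and nondecreasing. It remains to evaluate it.

Put $\ell_i=\lambda_i+n-i$ and identify $\lambda$ with the $n$-fermion state $\ket{\ell_1}\wedge\cdots\wedge\ket{\ell_n}$. These states form an orthonormal basis. Adding a box in row $i$ moves a fermion from $\ell_i$ to an empty site $\ell_i+1$. The order of the fermions is unchanged, so no sign arises, and Eq.~\eqref{eq:tau} gives $\tau_{\lambda\nu}=\tau_{\ell_i}$. Let $\gamma$ be the one-particle density matrix of the state with amplitudes $\sqrt{p_\lambda}$. Then $0\le\gamma\le\mathbb I$, $\Tr\gamma=n$, and
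\begin{equation}\label{eq:onebody}
Q(p)=\Tr\gamma H,\qquad\sum_\lambda|\lambda|p_\lambda=\Tr\gamma X-\binom n2.
\end{equation}
Every nonzero square summable $v$ satisfies $\langle v,Hv\rangle\le\sum|v_\ell v_{\ell+1}|<\|v\|^2$. Hence $F(E)<n$.

For a bound in the other direction we use a shifted sine window, as in Ref.~\cite{qft}. Take integers $\ell_0\ge0$ and $L\ge n$. On the sites $\ell_0\le\ell<\ell_0+L$, fill the orbitals $\sin(j\theta_\ell)$ for $j=1,\dots,n$, where $\theta_\ell=\pi(\ell-\ell_0+1)/(L+1)$. The amplitudes $\det[\sin(j\theta_{\ell_i})]$ are proportional to $\prod_i\sin\theta_{\ell_i}$ times the Vandermonde determinant of the $\cos\theta_{\ell_i}$, so they all have one sign. Each orbital has mean position $\ell_0+(L-1)/2$, and $\tau_\ell$ is nondecreasing. Therefore $Q\ge\tau_{\ell_0}\sum_j\cos\frac{\pi j}{L+1}$, and
\begin{equation}\label{eq:window}
1-\frac{F(E)}n\le1-\tau_{\ell_0}+\frac{\pi^2n^2}{2(L+1)^2}
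\end{equation}
whenever $\ell_0+(L-n)/2\le E/n$. In particular $F(E)\to n$.

Finally, the maximum of $\Tr\gamma(H-\mu X)$ over $n$-fermion states is $\sum_{j\le n}\epsilon_j(\mu)$. Replacing amplitudes by their moduli cannot lower this expectation. By Eq.~\eqref{eq:onebody},
\begin{equation}\label{eq:legendre}
\mu\binom n2+\sum_{j=1}^n\epsilon_j(\mu)=\sup_{E'\ge0}\,[F(E')-\mu E'].
\end{equation}
So the bracket in Eq.~\eqref{eq:F} is at least $F(E)$, with equality when $\mu$ is the slope of a supporting line of $F$ at $E$. Such a line exists by concavity. Its slope is positive because $F(E)<n=\sup F$. This proves Eq.~\eqref{eq:F}.
\end{proof}

The proof also identifies an optimal probe. It is the state~\eqref{eq:probe} in which $\sqrt p$ is the Slater determinant of the top $n$ eigenvectors of $H-\mu X$, at a minimizing $\mu$. Its risk does not depend on $U$, so $R^*$ is also the minimax risk. By concavity of $F$, drawing the training set at random, independently of $U$, gives no improvement.

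For $k\ge d$ and $E\to\infty$, Theorem~\ref{th:main} returns Eq.~\eqref{eq:perfect}. For $k$ copies drawn from $|S|$ coherent-Fock states of rank $\mathfrak r$, it shows that the expected risk exceeds
\begin{equation}
\frac12-\frac{\min(k,\mathfrak r|S|,m)}{2m}
\end{equation}
at any energy. Thus the gain by a factor $\mathfrak r$ in Ref.~\cite{vhs} requires, on average, at least $\mathfrak r$ copies of each training state.

\begin{table*}[t]
\caption{Least expected risk for a Haar random $m$-mode linear optical unitary. Here $n=\min(k,d)$, and $Z_n$ is the sum of the moduli of the first $n$ Airy zeros.}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\hline
Training data & Resources & Risk & Source\\
\hline
Spanning $d$ modes & perfect training & $\frac12-\frac d{2m}$ & Ref.~\cite{vhs}, in the form~\eqref{eq:perfect}\\
Optimal on $d$ modes & $k$ uses, $E$ photons\quad & $\frac12-\frac{F(E)}{2m}$ & Theorem~\ref{th:main}\\
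Optimal on $d<m$ modes\quad & $k$ uses, $E\to\infty$ & $\frac12-\frac n{2m}+\frac{(m-d)n^2}{4mE}(1+o(1))$\quad & Theorem~\ref{th:sharp}\\
Unrestricted & $k$ uses, $E\to\infty$ & $\frac12-\frac n{2m}+\frac{Z_n^3}{27mE^2}(1+o(1))$ & Theorem~\ref{th:sharp}\\
Two-Mode-Squeezed & $m$ uses, squeezing $r$\quad & $\frac12(1-\tanh r)$ & Theorem~\ref{th:gauss}\\
\hline
\end{tabular}
\label{tab:nfl}
\end{table*}

\section{The photon cost of learning}\label{sec:cost}

The least risk splits into a floor and an excess,
\begin{equation}
R^*=\Big(\frac12-\frac n{2m}\Big)+\frac n{2m}\Big(1-\frac{F(E)}n\Big).
\end{equation}
We first find the order of the excess uniformly in all parameters, and then its exact leading constant. Table~\ref{tab:nfl} collects the main formulas.

\subsection{Uniform bounds}

\begin{theorem}\label{th:unif}
For all $m,d,k,E$ as in Theorem~\ref{th:main}, put
\begin{equation}
\delta=\frac{n(m-d)}{E+nm},\qquad h=\frac{n^4}{(E+n^2)^2}.
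\end{equation}
Then $F(E)\le n\sqrt{1-\delta}$, and
\begin{equation}\label{eq:unif}
\frac{\delta+h}{500}\le1-\frac{F(E)}n\le9(\delta+h).
\end{equation}
\end{theorem}

\begin{proof}
Write $y=E/n$, and let $p$ be optimal in Eq.~\eqref{eq:primal}. The function $\xi(x)=(d+x)/(m+x)$ is nondecreasing and concave, and $\tau_{\lambda\nu}^2\le\xi(\lambda_i)$ for a box added in row $i$. Applying the Cauchy--Schwarz inequality to each row, and then Jensen's inequality,
\begin{equation}
F\le\sum_{i=1}^n\Big(\sum_\lambda p_\lambda\xi(\lambda_i)\Big)^{1/2}\le n\sqrt{\xi(y)}=n\sqrt{1-\delta}.
\end{equation}
In particular $1-F/n\ge\delta/2$.

Next regard $\gamma$ as an operator on $\ell^2(\mathbb Z)$, with Fourier variable $\theta\in[-\pi,\pi]$. Since $\tau_{\lambda\nu}\le1$, we have $F\le\Tr\gamma\cos\theta$. Let $L=n+\lceil2y\rceil$, so that $n\le L\le2(y+n)$, and let $\Pi$ project onto the sites $0\le\ell<L$. As $\Tr\gamma X\le nL/2$, Markov's inequality gives $\Tr\gamma\Pi\ge n/2$. Let $\Theta$ project onto $|\theta|\le\theta_0:=\pi n/(8L)$. In Hilbert--Schmidt norm, $\|\Theta\Pi\|_2^2=L\theta_0/\pi=n/8$. Splitting frequencies in the manner of Rumin~\cite{rumin}, and using $\gamma\le\mathbb I$,
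\begin{equation}
\sqrt{n/2}\le\|\gamma^{1/2}\Pi\|_2\le\sqrt{n/8}+\|\gamma^{1/2}(\mathbb I-\Theta)\|_2.
\end{equation}
Hence $\Tr\gamma(\mathbb I-\Theta)\ge n/8$. Since $\pi\sqrt h/16\le\theta_0\le\pi/8$,
\begin{equation}
1-\frac Fn\ge\frac{1-\cos\theta_0}8\ge\frac{0.49\,\theta_0^2}8\ge\frac h{450}.
\end{equation}
The two estimates give the left inequality in Eq.~\eqref{eq:unif}.

If $y<2n$ then $9h>1$, and the right inequality follows from $F\ge0$. Otherwise use Eq.~\eqref{eq:window} with $\ell_0=\lfloor y/2\rfloor$ and $L=n+\lfloor y\rfloor$. Its last term is at most $\pi^2h/2$. Also $\ell_0+1+m-n\ge y/4+m-n/2\ge(y+m)/4$, so $1-\tau_{\ell_0}\le1-\tau_{\ell_0}^2\le4\delta$.
\end{proof}

The term $\delta$ is shot noise caused by leaving input modes unused, and $h$ is a Heisenberg term. To compare them, let $k\le m/2$ and ask for $F\ge(1-\eta)k$, where $\eta\le10^{-3}$. A training set of $k$ coherent states spans at most $k$ modes, and for $d=k$ the required photon number is $\Theta(km/\eta)$. For $d=m$ it is $\Theta(k^2/\sqrt\eta)$. In fact, when $d=m\ge k$ all $\tau_\ell$ equal one, so $F$ is exactly independent of the size of the interferometer.

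\subsection{Exact constants for bright probes}

Let $-\zeta_1>-\zeta_2>\cdots$ be the zeros of the Airy function $\mathrm{Ai}$, and put $Z_n=\zeta_1+\cdots+\zeta_n$.

\begin{theorem}\label{th:sharp}
Fix $m,d,k$ and let $E\to\infty$. If $d<m$, then
\begin{equation}\label{eq:sql}
n-F(E)=\frac{(m-d)n^2}{2E}\,(1+o(1)).
\end{equation}
If $d=m$, then
\begin{equation}\label{eq:airy}
n-F(E)=\frac{2Z_n^3}{27\,[E+n(n+1)/2]^2}+\mathcal O(E^{-4}).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound in Eq.~\eqref{eq:sql} is $n-F\ge n\delta/2$. For the upper bound, use Eq.~\eqref{eq:window} with $y=E/n$, $\ell_0=\lfloor y-y^{3/4}\rfloor$ and $L=n+\lfloor2y^{3/4}\rfloor$. Then $1-\tau_{\ell_0}\sim(m-d)/(2y)$, and the last term is $\mathcal O(y^{-3/2})$.

Now let $d=m$. Write $z=1/\mu$ and $\epsilon=\mu(1+\omega)$. The eigenvalue equation for $H-\mu X$ is
\begin{equation}
v_{\ell-1}+v_{\ell+1}=\frac{2(\ell+1+\omega)}z\,v_\ell,\qquad v_{-1}=0.
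\end{equation}
The recurrence has the square summable Bessel solution $v_\ell=J_{\ell+1+\omega}(z)$. Any other such solution is proportional to it, because their Wronskian is constant and tends to zero. Hence $\epsilon_j=\mu(1+\omega_j)$, where $\omega_j$ is the $j$th largest real root of $J_\omega(z)=0$.

For $\omega\ge0$, the $j$th positive zero of $J_\omega$ is continuous and increasing in $\omega$. As $\omega\to\infty$ it equals $\omega+\zeta_j(\omega/2)^{1/3}+\mathcal O(\omega^{-1/3})$; see Sec.~10.21 of Ref.~\cite{dlmf}. Inverting gives $\omega_j=z-\zeta_j(z/2)^{1/3}+\mathcal O(z^{-1/3})$. With $\tilde E=E+n(n+1)/2$, Eq.~\eqref{eq:F} thus expresses $n-F$ as the maximum over $\mu$ of a function that equals
\begin{equation}\label{eq:smallmu}
2^{-1/3}Z_n\mu^{2/3}-\mu\tilde E+\mathcal O(\mu^{4/3})
\end{equation}
as $\mu\to0$, with an error term independent of $E$.

The right side of Eq.~\eqref{eq:legendre} is nonnegative, so an optimal $\mu$ satisfies $\mu E\le F<n$ and tends to zero. Since $n-F>0$, Eq.~\eqref{eq:smallmu} then forces $\mu=\mathcal O(E^{-3})$, where the error is $\mathcal O(E^{-4})$. The first two terms have maximum $2Z_n^3/(27\tilde E^2)$, attained at $\mu=4Z_n^3/(27\tilde E^3)$. This proves Eq.~\eqref{eq:airy}.
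\end{proof}

For $n=1$, Eq.~\eqref{eq:airy} recovers the phase estimation constant of Refs.~\cite{bandilla,berry}. For $k\ge m$ it gives the Heisenberg limit of a general interferometer, $R^*\sim Z_m^3/(27mE^2)$. For $k\ge d$, Eq.~\eqref{eq:sql} parallels the isometry constant of Ref.~\cite{ymm}, with photons in place of queries.

\section{Learning from Gaussian training data}\label{sec:gauss}

The probe~\eqref{eq:probe} may be hard to prepare, so we also evaluate two Gaussian families from Ref.~\cite{vhs}. The first consists of coherent states. The second is the Two-Mode-Squeezed state (TMSS), in which each of the $m$ inputs is paired with a reference mode in the state $\sqrt{1-q}\sum_\ell q^{\ell/2}\ket\ell\ket\ell$, with $q=\tanh^2r$. Let $f^\lambda$ be the number of standard tableaux of shape $\lambda$.

\begin{theorem}\label{th:gauss}
For each of the following training sets, the least expected risk over all joint measurements is $\frac12-\frac{Q(p)}{2m}$.

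(a) For $k\le m$ coherent states with orthogonal amplitude vectors and $E/k$ photons each, $d=k$ and
\begin{equation}
p_\lambda=e^{-E}(E/k)^{|\lambda|}f^\lambda s_\lambda(1^k)/|\lambda|!\,.
\end{equation}

(b) For $k$ copies of the TMSS, $d=m$, $E=mk\sinh^2r$ and
\begin{equation}\label{eq:meixner}
p_\lambda=(1-q)^{mk}q^{|\lambda|}s_\lambda(1^k)s_\lambda(1^m).
\end{equation}
If $k=m$, this risk equals $(1-\tanh r)/2$. If $a:=|k-m|\ge2$, then as $E\to\infty$,
\begin{equation}\label{eq:tmss}
n-Q(p)\sim\frac{n(an+1)\,m^2k^2}{8(a^2-1)\,E^2}.
\end{equation}
\end{theorem}

\begin{proof}
Put $g=U'^\dagger U$. The output states for targets $U'$ and $U$ have overlap $\exp[(E/k)\Tr Pg-E]$ in case (a), and $(1-q)^{mk}\det(\mathbb I-qg)^{-k}$ in case (b). The identities~\cite{macdonald}
\begin{align}
(\Tr Pg)^j&=\sum_{|\lambda|=j}f^\lambda s_\lambda(Pg),\\
\det(\mathbb I-qg)^{-k}&=\sum_\lambda q^{|\lambda|}s_\lambda(1^k)s_\lambda(g)
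\end{align}
put these overlaps in the form~\eqref{eq:kernel} with the stated weights. Two families of vectors with equal overlaps are related by a fixed isometry between their closed spans, so they allow the same measurement statistics. By Lemma~\ref{lem:meas}, the best value of $\mathbb E\,\Re\Tr V^\dagger U$ is $Q(p)$.

For $k=m$ in case (b), $\sqrt{p_\nu/p_\lambda}=\sqrt q\,D_\nu/D_\lambda$ when $\lambda\nearrow\nu$. Pieri's rule gives $\sum_\nu D_\nu=mD_\lambda$, so $Q(p)=m\sqrt q$. Eq.~\eqref{eq:tmss} is proved in Appendix~\ref{app:tmss}.
\end{proof}

Thus $m$ copies of the TMSS learn the target at the shot noise rate, with risk asymptotic to $m^2/(4E)$. Two more copies bring Heisenberg scaling. For $k=2m$ we can compare Eqs.~\eqref{eq:airy} and~\eqref{eq:tmss} using $\zeta_j\sim(3\pi j/2)^{2/3}$. The ratio of the TMSS constant to the optimal one tends to $125/(9\pi^2)\approx1.41$ as $m\to\infty$.

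\section{Discussion}\label{sec:disc}

We have replaced the perfect training assumption in the NFL theorem for linear optics by an exact account of copies and photons. Each resource enters in one place. The number of uses limits the rows of a Young diagram, the photon number fixes its mean size, and the span of the training data limits the rows and sets the weights~\eqref{eq:tau}. Adaptivity gives no gain, even when the energy is constrained only on average over targets. Entanglement leaves the risk floor unchanged, but for $k\le m/2$ it lowers the photon cost of approaching the floor from order $km/\eta$ to order $k^2/\sqrt\eta$.

These results concern passive, lossless targets used in the forward direction. The optimal measurement is collective, and we have not addressed its implementation. It would be useful to know how much of the TMSS performance in Eq.~\eqref{eq:tmss} survives with Gaussian measurements, and whether an exact formula persists under loss or with access to the inverse of the target.

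\onecolumngrid
\appendix

\section{Heisenberg scaling of TMSS training data}\label{app:tmss}

We prove Eq.~\eqref{eq:tmss}. Here $\{k,m\}=\{n,n+a\}$ and all $\tau_\ell$ equal one. In the coordinates $\ell_i=\lambda_i+n-i$, Weyl's dimension formula turns Eq.~\eqref{eq:meixner} into the Meixner ensemble~\cite{johansson},
\begin{equation}
p_\lambda\propto\prod_{i<j}(\ell_i-\ell_j)^2\prod_{i=1}^nq^{\ell_i}(\ell_i+1)\cdots(\ell_i+a).
\end{equation}
Put $q=e^{-\beta}$. Then $\sqrt p$ is the normalized Slater determinant of the functions
\begin{equation}
\varphi_j(\ell)=(\beta\ell)^je^{-\beta\ell/2}v(\ell),\qquad v(\ell)=\prod_{i=1}^a[\beta(\ell+i)]^{1/2},\qquad 0\le j<n,
\end{equation}
all of which vanish at $\ell=-1$. For a real function $\varphi$ with $\varphi(-1)=0$,
\begin{equation}
\langle\varphi,(\mathbb I-H)\varphi\rangle=\frac12\sum_{\ell\ge-1}[\varphi(\ell+1)-\varphi(\ell)]^2.
\end{equation}
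Write $\nabla\varphi(\ell)=[\varphi(\ell+1)-\varphi(\ell)]/\beta$. Since $\gamma$ projects onto the span of the $\varphi_j$, Eq.~\eqref{eq:onebody} gives
\begin{equation}\label{eq:gram}
n-Q(p)=\frac{\beta^2}2\Tr(G^{-1}G'),\qquad G_{ij}=\beta\sum_{\ell\ge0}\varphi_i\varphi_j,\qquad G'_{ij}=\beta\sum_{\ell\ge-1}\nabla\varphi_i\nabla\varphi_j.
\end{equation}

For $\ell\ge-1$,
\begin{equation}
0\le\nabla v(\ell)=\frac{v(\ell+1)}\beta\bigg(1-\sqrt{\frac{\ell+1}{\ell+a+1}}\bigg)\le a\,[\beta(\ell+a+1)]^{a/2-1}.
\end{equation}
Because $a\ge2$, both $|\varphi_j|$ and $|\nabla\varphi_j|$ are therefore at most a constant times $e^{-\beta\ell/4}$, uniformly in $\beta\le1$. As $\beta\to0$ with $\beta\ell\to x>0$, the functions $\varphi_j$ and $\nabla\varphi_j$ converge to $x^{j+a/2}e^{-x/2}$ and its derivative. By dominated convergence, $G$ and $G'$ tend to the corresponding Gram matrices on $(0,\infty)$, the first of which is invertible. The trace in Eq.~\eqref{eq:gram} does not depend on the choice of basis, so
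\begin{equation}
\Tr(G^{-1}G')\to\sum_{j=0}^{n-1}\int_0^\infty u_j'(x)^2\,dx,\qquad u_j(x)=\sqrt{\frac{j!}{(j+a)!}}\;x^{a/2}e^{-x/2}L_j^{(a)}(x).
\end{equation}

These orthonormal Laguerre functions satisfy
\begin{equation}
u_j''+\frac{u_j'}x=\Big(\frac14-\frac{2j+a+1}{2x}+\frac{a^2}{4x^2}\Big)u_j,\qquad\int_0^\infty\frac{u_j^2}x\,dx=\frac1a,\qquad\int_0^\infty\frac{u_j^2}{x^2}\,dx=\frac{2j+a+1}{a(a^2-1)}.
\end{equation}
The two moments follow from orthogonality and the expansions $L_j^{(a)}=\sum_{i\le j}L_i^{(a-1)}=\sum_{i\le j}(j-i+1)L_i^{(a-2)}$. Multiply the differential equation by $u_j$ and integrate by parts. The boundary terms vanish for $a\ge2$, and
\begin{equation}
\int_0^\infty u_j'^2\,dx=-\frac14+\frac{2j+a+1}{2a}-\frac{a^2-2}4\cdot\frac{2j+a+1}{a(a^2-1)}=-\frac14+\frac{a(2j+a+1)}{4(a^2-1)}.
\end{equation}
The sum over $0\le j<n$ is $n(an+1)/[4(a^2-1)]$. Finally, $E=mk/(e^\beta-1)$, so $\beta\sim mk/E$. Substituting into Eq.~\eqref{eq:gram} gives Eq.~\eqref{eq:tmss}.

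\end{document}
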